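# The Low-Rate Price of Removing Common Randomness in Rate-Distortion-Perception Coding of Finite Semantic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chai, Xiao, Shi and Saad observed that a receiver with side information can estimate a hidden semantic source, with perfect perception, without any communication. We ask what rate buys a further small distortion gain $\Delta$ when the side information is at the decoder only and the common randomness in their model is removed. Alphabets are finite, and the observation and side information have a strictly positive joint distribution. Under Hamming distortion and perfect perception, the rate is $\Theta(\Delta^2)$ for almost every source, whereas the known single-letter scheme needs $\Omega(\Delta)$. Our main result concerns the constant. Suppose the observation and side information are uniform bits with correlation $\rho\in(0,1)$, and the zero-rate problem meets two explicit conditions. Then removing common randomness multiplies the rate by at least $(1+\rho^2)/(2\rho^2)$ as $\Delta\to0$. This factor is best possible: a code that swaps pairs of side-information symbols attains it for a symmetric binary source independent of the side information. We also prove that the optimal distortion is affine in the block total variation budget, which gives the low-rate tradeoff of that source at every perception level.

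**Index Terms**—Semantic communication, rate-distortion-perception, side information, common randomness.

## I. Introduction

Classical source coding asks the receiver to reproduce what the transmitter sees. In semantic communication, the transmitter sees only a noisy expression of the quantity of interest. The receiver has background knowledge of its own, and its output should be both accurate and distributed like the source.

Chai, Xiao, Shi and Saad [1] modeled this by an indirectly observed source with Wyner–Ziv side information and common randomness (CR). They emphasized that the receiver can meet some distortion and perception targets from its side information alone. That zero-rate point needs no CR. This raises the question of how far their result can be improved by dropping CR at nearby points.

Without side information, dropping CR is very costly. For a uniform bit, a distortion gain $\Delta$ over guessing needs rate of order $\Delta^2$ with CR and of order $\Delta$ without it [3], [4]. With decoder-only side information, the best scheme we know of is that of Hamdi and Gündüz [5], [6], for which no general matching converse is available.

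In this paper we study the price of removing CR near the zero-rate point, for finite alphabets and a strictly positive joint law of observation and side information. We prove three things.

- The distortion is affine in the block perception budget, so it suffices to study perfect perception (Theorem 1).
- Under Hamming distortion, the price is a bounded factor for almost every source, although the single-letter scheme loses an unbounded factor (Theorem 2).
- For a doubly symmetric binary observation and side information, under two conditions on the zero-rate problem, the factor is at least $(1+\rho^2)/(2\rho^2)$ (Theorem 3). A symmetric binary semantic source attains it (Theorem 4).

We do not determine the region without CR at all rates, nor the exact constant for a general source.

## II. Related Work

### A. Semantic Communications

Liu, Zhang and Poor [11] treat semantics as a hidden state to be recovered from an indirect observation. Chai et al. [1] add perception constraints to such a model, with side information and CR. Their binary formula comes from minimizing $I(X;\hat S|Y)$, the rate appropriate when the encoder also knows $Y$. We use their model with $Y$ at the decoder only, as in Wyner and Ziv [10]. None of our proofs relies on their theorems.

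### B. Rate-Distortion-Perception Tradeoff

The tradeoff was formulated by Blau and Michaeli [2], and [9] is a recent survey. The role of CR without side information is settled in [3], [4]. Hamdi, Wagner and Gündüz [6] solve the cases in which both terminals have the side information or perception is judged jointly with it. For the case studied here they give an inner bound. They prove it tight when CR is plentiful, or when the source and side information are independent given a common component. Åhlgren and Günlü [7] likewise obtain an inner bound for a secure variant. For a nonzero block total variation budget, Niu et al. [8] give a converse with side information at both ends, assuming i.i.d. outputs.

Our proofs use several known tools:

- Lemma 2 is the soft-covering scheme of [5], [15], adapted to a hidden source.
- Theorem 1 uses blowing-up [14], and its proof extends the Wyner–Ziv strong converse [12], [13] to a constrained output.
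- The main converse combines strong data processing [16] with differentiation along a family of channels, as in area theorems [17].

Two-letter improvements of single-letter schemes are known for other problems, for example [18].

## III. Problem Formulation and Main Results

Let $(S_i,X_i,Y_i)$ be i.i.d. with law $p$ on finite alphabets. Here $S$ is the semantic source, $X$ is everything the encoder observes, and $Y$ is the decoder's side information. We take one observation per source symbol and a noiseless link. Throughout, $p_S>0$, $p_{XY}>0$, the distortion $d$ takes values in $[0,1]$, and rates are in nats.

**Common Randomness:** Both terminals see a variable $U$ independent of the sources. The subscript $j=\infty$ means that $U$ is arbitrary, and $j=0$ means that $U$ is constant. Private randomness is always allowed.

**Definition 1.** A code consists of a stochastic encoder $(X^n,U)\mapsto M$ and a stochastic decoder $(M,Y^n,U)\mapsto\hat S^n$. Its rate is $n^{-1}$ times the logarithm of the number of messages.

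**Definition 2.** A triple $(R,D,P)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code of rate at most $R+\epsilon$ satisfies
$$\frac1n\sum_i\mathbb E\,d(S_i,\hat S_i)\le D+\epsilon,\qquad D_{TV}(p_{\hat S^n},p_S^n)\le P+\epsilon. \tag{1}$$
We write $R_j(D,P)$ for the least achievable rate, possibly infinite, and $D_j(R,P)$ for the least achievable distortion.

The second condition in (1) is the strong perception constraint of [1]. It is vacuous at $P=1$.

**Theorem 1.** For $j\in\{0,\infty\}$, $R\ge0$ and $P\in[0,1]$,
$$D_j(R,P)=(1-P)\,D_j(R,0)+P\,D_j(R,1). \tag{2}$$

*Proof:* See Appendix A. ∎

We therefore concentrate on $P=0$. Put
$$c(x,y,s)=\mathbb E[d(S,s)\mid X=x,Y=y],\qquad \bar c(y,s)=\mathbb E[d(S,s)\mid Y=y].$$
The zero-rate distortion is
$$D^*=\min_\pi\ \mathbb E_\pi\,\bar c, \tag{3}$$
where $\pi$ ranges over couplings of $p_Y$ and $p_S$. Let $\Gamma$ be the union of the supports of the optimal couplings.

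**Definition 3.** A *tie* is a pair $(y_0,s_0),(y_0,s_1)\in\Gamma$ such that $c(x,y_0,s_0)-c(x,y_0,s_1)$ depends on $x$. A *merge* is a pair $(y_1,s_2),(y_2,s_2)\in\Gamma$ such that $p_{X|Y=y_1}\ne p_{X|Y=y_2}$.

At a tie, the zero-rate decoder makes a choice with which the encoder could help. At a merge, its output discards a part of $Y$ that is correlated with $X$.

The inner bound of [5], [6, Thm. 14] without CR, written for a hidden source, is
$$R_{\rm SL}(D)=\inf\ \big[\max\{I(V;X),I(V;\hat S)\}-I(V;Y)\big]. \tag{4}$$
The infimum is over finite $V$ and laws $p(s,x,y)p(v|x)p(\hat s|v,y)$ with $\hat S\sim p_S$ and $\mathbb E\,d(S,\hat S)\le D$.

**Theorem 2.** As $\Delta\downarrow0$:

(a) If there is a tie and a merge, then $R_0(D^*-\Delta,0)$ and $R_\infty(D^*-\Delta,0)$ are both $\Theta(\Delta^2)$.

(b) If there is no tie, both are $\Omega(\Delta)$.

(c) If the optimal coupling is unique, then $R_{\rm SL}(D^*-\Delta)=\Omega(\Delta)$.

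For Hamming distortion and alphabets of size at least two, the hypotheses of (a) and (c) hold for Lebesgue-almost every $p$.

*Proof:* See Appendix B. ∎

We next bound the constant. Let $X,Y\in\{\pm1\}$ be uniform with $\mathbb E[XY]=\rho\in(0,1)$, while $S$ and $d$ remain arbitrary. Define
$$k(y,s)=\tfrac12\big[c(-1,y,s)-c(1,y,s)\big],\qquad 
\Lambda=\max\operatorname{Var}\frac{k(1,S_{1})+k(-1,S_{-1})}2 .$$
The maximum is over random pairs $(S_1,S_{-1})$ for which $\pi(y,s)=\frac12\Pr(S_y=s)$ is an optimal coupling.

**Theorem 3.** In this setting, assume that there is a tie and that $\mathbb E_\pi k$ is the same for all optimal couplings $\pi$. Then $\Lambda>0$ and, as $\Delta\downarrow0$,
$$R_\infty(D^*-\Delta,0)\sim\frac{\Delta^2}{2(1-\rho^2)\Lambda},\qquad 
\liminf\frac{R_0(D^*-\Delta,0)}{R_\infty(D^*-\Delta,0)}\ \ge\ \frac{1+\rho^2}{2\rho^2}. \tag{5}$$

*Proof:* See Appendix C. ∎

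The second assumption is automatic when the optimal coupling is unique.

**Observation 1.** To gain $\Delta$ at rate $O(\Delta^2)$, the decoder must break ties in a way that the encoder can partly predict. The choices must also carry enough entropy to keep the output i.i.d., which a short message cannot supply. CR meets both needs. Without CR, the side information at other positions can serve instead. The encoder sees that substitute only through noise, and (5) bounds the resulting loss from below.

## IV. Closed-Form Low-Rate Tradeoff of a Binary Semantic Information Source

Let $S,X,Y\in\{\pm1\}$, let $d$ be Hamming distortion, and let
$$p(s,x,y)=\tfrac18(1+\sigma sx+\rho xy+\tau sy). \tag{6}$$
All three pairs are doubly symmetric, as in [1, Thm. 2]. In the notation there, $\sigma=1-2q$, $\rho=1-2\pi_x$ and $\tau=1-2u^*$. Fix $\sigma,\rho>0$ with $\sigma+\rho\le1$, so that (6) is a distribution for all small $\tau\ge0$.

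Write $t=1-2D$ for the required correlation between $S$ and $\hat S$. The zero-rate decoder $\hat S=Y$ attains $t=\tau$. For $t>\tau$, define
$$\Psi(t,\tau)=\min_{0<\lambda\le1}\frac{(t-\tau+\tau\lambda)^2}{\lambda}=
\begin{cases}4\tau(t-\tau),& t\le2\tau,\\ t^2,& t\ge2\tau.\end{cases} \tag{7}$$

**Theorem 4.** As $t\downarrow0$, uniformly over $\tau\in[0,t)$ and $P\in[0,1]$,
$$R_\infty(D,P)\sim\frac{1-\rho^2}{2\sigma^2}\,\Psi(t,\tau),\qquad 
R_0(D,0)\sim\frac{1-\rho^4}{4\rho^2\sigma^2}\,\Psi(t,\tau). \tag{8}$$
For $\tau=0$ and every $P\in[0,1]$, as $D\uparrow\frac12$,
$$R_0(D,P)\sim\frac{(1-\rho^2)(1-2D)^2}{2\sigma^2\Big[P+(1-P)\sqrt{2\rho^2/(1+\rho^2)}\Big]^2}. \tag{9}$$
In contrast, for every $t>\tau\ge 0$,
$$R_{\rm SL}(D)\ge\frac{(1-\rho)(t-\tau)}{2\sigma}. \tag{10}$$

*Proof:* See Appendix D. ∎

**Observation 2.** The ratio of the two constants in (8) is $(1+\rho^2)/(2\rho^2)$. At $\tau=0$ every coupling is optimal and $k(y,s)=\sigma s/(2(1-\rho^2))$, so both assumptions of Theorem 3 hold. Hence the factor in (5) cannot be increased for any $\rho$.

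**Observation 3.** The code behind (8) works on pairs of symbols. The encoder describes a very noisy version $V$ of the product $XX'$, and the decoder outputs
$$(\hat S,\hat S')=(VY',\,VY).$$
Each symbol is thus estimated from the side information of the other. For fixed $V$ this map is a bijection, so the output keeps all the entropy of the side information. The converse shows that longer blocks cannot improve the leading constant.

## V. Numerical Results

### A. Setup

Let $S$ and $Y$ be independent uniform signs, and let $X$ copy one of them according to a fair coin. In the language of [1], the observation reflects the intended meaning half of the time and the user's background otherwise. This is (6) with $\sigma=\rho=\frac12$ and $\tau=0$.

### B. Results

The table evaluates the achievable rates of Appendix D and the lower bound (10), in nats.

| $D$ | Code with CR | Swap code, no CR | Lower bound on $R_{\rm SL}$ |
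|---|---|---|---|
| $0.45$ | $1.51\times10^{-2}$ | $3.86\times10^{-2}$ | $5\times10^{-2}$ |
| $0.495$ | $1.50\times10^{-4}$ | $3.75\times10^{-4}$ | $5\times10^{-3}$ |
| $0.4995$ | $1.50\times10^{-6}$ | $3.75\times10^{-6}$ | $5\times10^{-4}$ |

The swap code approaches the optimal factor $2.5$. In the last row, every single-letter scheme of the form (4) uses more than $130$ times its rate.

## VI. Conclusions

For almost every finite source under Hamming distortion, CR can be removed near the zero-rate point at the cost of a bounded factor in rate. Under the assumptions of Theorem 3 the factor is at least $(1+\rho^2)/(2\rho^2)$, and a binary semantic source attains this value. The exact constant for general sources and the tradeoff at higher rates remain open.

## Appendix A: Proof of Theorem 1

Call a code *exact* if $\hat S^n\sim p_S^n$. At $P=0$ we may assume exactness, because the decoder can apply a maximal coupling at a distortion cost of at most $\epsilon$. Exact codes can be concatenated and padded with fresh samples. This permits time sharing and gives all large blocklengths.

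Write $c_n=n^{-1}\sum_ic(X_i,Y_i,\hat S_i)$. The expected distortion of a code is $\mathbb E\,c_n$.

We use Marton's inequality [14]: a law $q$ and a product law $q'$ on $n$ coordinates can be coupled with expected Hamming distance at most $\sqrt{nD(q\|q')/2}$. Put $\ell=\lceil n^{2/3}\rceil$. We also use the blowing-up lemma [14]: if a set has probability bounded away from zero under a product law, its Hamming $\ell$-neighborhood has probability $1-o(1)$.

**Lemma 1.** Fix $j$ and $\alpha>0$. Suppose that for infinitely many $n$ there is a code of rate at most $R+o(1)$, and an event $G$ declared by its decoder, with $\Pr(G,\ c_n\le D')\ge\alpha$. Then $D_j(R,1)\le D'$. If also $\Pr(\hat S^n=s,\ G)\le p_S^n(s)$ for all sequences $s$, then $D_j(R,0)\le D'$.

*Proof:* Let $\omega$ consist of $U$ and the encoder's private randomness, and let $\omega'$ be the decoder's private randomness. Call the event $\{G,\ c_n\le D'\}$ success. Let $\mathcal A_\omega$ be the set of sequences $x$ with $\Pr(\text{success}\mid x,\omega)\ge\alpha/2$. By averaging twice, $p_X^n(\mathcal A_\omega)\ge\alpha/4$ with probability at least $\alpha/4$. We build a new code from $n$ independent copies of each of $\omega$ and $\omega'$.

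*Encoder.* By blowing up, with probability $1-o(1)$ there are an index $\mu$ and a sequence $x'\in\mathcal A_{\omega_\mu}$ within distance $\ell$ of $X^n$. If not, set $\mu=1$ and $x'=X^n$. Send $\mu$ and the original message for $(x',\omega_\mu)$. Also send $\lceil n^{3/4}\rceil$ independent uniform positions, with the values of $X^n$ there. The added rate is $o(1)$.

*Decoder.* Run the original decoder, using the $\mu$th copy of $U$, on every $y'$ within distance $2\ell$ of $Y^n$ and every copy $\omega'_\nu$. List the outputs for which $G$ is declared. For each listed output, estimate $c_n$ from $Y^n$ and the sampled values of $X^n$. Return the output with the smallest estimate. If the list is empty, sample from $p_S^n$.

*Distortion.* Condition on $X^n$ and the copies of $\omega$, with $x'\in\mathcal A_{\omega_\mu}$. Each $\omega'_\nu$ has probability at least $\alpha/4$ of making the set of successful $y'$ have $p^n_{Y|X}(\cdot|x')$-measure at least $\alpha/4$. Moreover, $Y^n$ can be coupled to within distance $\ell$ of a sample from that measure. By blowing up again, with probability $1-o(1)$ the list contains an output with true cost at most $D'+3\ell/n$.

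The list has size $e^{O(\ell\ln n)}$ and does not depend on the sampled positions. By Hoeffding's inequality and a union bound, all estimates are accurate to $n^{-1/30}$ with probability $1-o(1)$. The expected distortion is therefore at most $D'+o(1)$, which proves the first claim.

*Perception.* Every listed $s$ is an output of the original code, with $G$ declared, on some $(x',y',\omega_\mu,\omega'_\nu)$ with $(x',y')$ within distance $3\ell$ of $(X^n,Y^n)$. Since $p_{XY}>0$, a Hamming ball of radius $3\ell$ has probability at most $e^{O(\ell\ln n)}$ times that of its center. A union bound over $\mu,\nu,x',y'$ shows that the new output law satisfies
$$q(s)\le p_S^n(s)+n^2e^{O(\ell\ln n)}\Pr(\hat S^n=s,\ G)\le e^{o(n)}p_S^n(s).$$
Thus $D(q\|p_S^n)=o(n)$. Applying Marton's coupling at the decoder makes the code exact at a distortion cost of $o(1)$. ∎

To achieve (2), the encoder tosses a coin and sends the result. With probability $P$ the terminals use an optimal unconstrained code, and otherwise an optimal exact code.

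For the converse, take codes achieving $(R,D,P)$, with output laws $q$. On output $s$, declare $G$ with probability $\min\{1,p_S^n(s)/q(s)\}$. Then $\Pr(G)\ge1-P-o(1)$ and $\Pr(\hat S^n=s,G)\le p_S^n(s)$. For any $\delta>0$, Lemma 1 applied to $G$ and to the sure event gives
$$\Pr\big(G,\ c_n\le D_j(R,0)-\delta\big)\to0,\qquad \Pr\big(c_n\le D_j(R,1)-\delta\big)\to0.$$
Since $D_j(R,0)\ge D_j(R,1)$, it follows that $D\ge(1-P)D_j(R,0)+PD_j(R,1)-\delta$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 2.** We have $R_0(D,0)\le R_{\rm SL}(D)$. For every law admissible in (4), $R_\infty(D,0)\le I(V;X)-I(V;Y)$.

*Proof:* Draw i.i.d. codewords $V^n(m,l)$. The index $m$ has rate $R$, and $l$ has rate $R'<I(V;Y)$, with $l$ constant if $I(V;Y)=0$. In an ideal experiment, $(m,l)$ is uniform and $(S^n,X^n,Y^n,\hat S^n)$ is drawn memorylessly given the codeword.

The real encoder draws $(m,l)$ from the ideal posterior given $X^n$ and sends $m$. The decoder estimates $l$ from $(m,Y^n)$ and applies $p(\hat s|v,y)$. Because $V-X-(S,Y)$ is Markov, the two experiments differ in total variation by at most the distance between their $X^n$-marginals plus the ideal decoding error.

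The expected decoding error vanishes by the channel coding theorem. The soft covering lemma [15] states that a random codebook with rate above the mutual information induces a channel output whose expected total variation from i.i.d. vanishes. It applies to $X^n$ when $R+R'>I(V;X)$.

Averaged over codebooks, the ideal experiment is i.i.d. Taking $U$ to be the codebook proves the second claim. If also $R+R'>I(V;\hat S)$, soft covering applies to $\hat S^n$ too. The ideal distortion concentrates by the law of large numbers, so one codebook meets all the requirements. ∎

**Lower bounds.** From now on, $C$ denotes constants that do not depend on $n$ or on the code. Fix an optimal coupling $\pi^*$ with support $\Gamma$. Linear programming duality with strict complementarity gives
$$\bar c(y,s)=\alpha(y)+\beta(s)+e(y,s),$$
where $e=0$ on $\Gamma$ and $e\ge e_0>0$ off $\Gamma$. Put $\xi=c-\bar c$. An exact code with rate $R$ and distortion $D$ satisfies
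$$D-D^*=\frac1n\sum_i\mathbb E\big[e(Y_i,\hat S_i)+\xi(X_i,Y_i,\hat S_i)\big]. \tag{11}$$

Let $W=(M,U)$. Let $\delta_i$ be the total variation between the laws of $X_i$ given $(W,Y^n)$ and given $Y_i$. Pinsker's inequality gives
$$2\sum_i\mathbb E\,\delta_i^2\le\sum_iI(X_i;W,Y^n|Y_i)\le I(X^n;W|Y^n)\le nR.$$
Suppose $\mathbb E[\chi(X,y,s)|Y=y]=0$ for all $y,s$, as is true of $\xi$. Given $(W,Y^n,\hat S^n)$, the mean of $\chi(X_i,Y_i,\hat S_i)$ is at most $C\delta_i$ in absolute value. Hence
$$\Big|\frac1n\sum_i\mathbb E\,\xi(X_i,Y_i,\hat S_i)\Big|\le C\sqrt R. \tag{12}$$
If $\chi$ also vanishes for $(y,s)\in\Gamma$, then $e_0-C\delta\ge-C^2\delta^2/(4e_0)$ gives
$$\frac1n\sum_i\mathbb E\big[e(Y_i,\hat S_i)+\chi(X_i,Y_i,\hat S_i)\big]\ge-CR. \tag{13}$$

Equations (11) and (12) give the lower bounds in (a). For (b), choose $s_y$ with $(y,s_y)\in\Gamma$. With no tie, $\chi(x,y,s)=\xi(x,y,s)-\xi(x,y,s_y)$ vanishes on $\Gamma$. Since $\mathbb E\,\xi(X,Y,s_Y)=0$, equations (11) and (13) give $D^*-D\le CR$.

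**Upper bound in (a).** We apply Lemma 2 to pairs, with primes marking the second letter. With the symbols of Definition 3, set
$$\zeta(s|y)=\mathbf 1_{y=y_0}(\mathbf 1_{s=s_0}-\mathbf 1_{s=s_1}),\qquad 
\zeta'(s|y)=\mathbf 1_{s=s_2}\Big(\frac{\mathbf 1_{y=y_1}}{p(y_1)}-\frac{\mathbf 1_{y=y_2}}{p(y_2)}\Big).$$
Then $\sum_s\zeta(s|y)=0$ and $\sum_yp(y)\zeta'(s|y)=0$. Define
$$h(x,x')=p(y_0|x)\big[\xi(x,y_0,s_0)-\xi(x,y_0,s_1)\big]\cdot\frac{p(x'|y_1)-p(x'|y_2)}{p(x')}.$$
This function has mean zero. The tie and the merge make its two factors nonzero functions, so $\mathbb E\,h^2>0$.

Let $V\in\{\pm1\}$ have $\mathbb E[V|X,X']=-\epsilon h(X,X')$, and put $\bar V=\mathbb E[V|Y,Y']=O(\epsilon)$. Use the decoder
$$\pi^*(s|y)\pi^*(s'|y')+\kappa\,(V-\bar V)\,\zeta(s|y)\,\zeta'(s'|y').$$
For a small fixed $\kappa>0$ this is a probability kernel, since the perturbation sums to zero and is supported on $\Gamma\times\Gamma$. Averaging over $V$ shows that $(Y,\hat S)$ and $(Y',\hat S')$ are independent with law $\pi^*$.

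The total distortion of the pair is $2D^*$ plus the means of the two $\xi$ terms. The product kernel and the $\bar V$ term contribute nothing to these means, because they use only $(Y,Y')$. The $V$ term contributes nothing for the second letter, because $\sum_s\zeta=0$. For the first letter it contributes $-\kappa\epsilon\,\mathbb E\,h^2$. The gain is therefore proportional to $\epsilon$.

Clearly $I(V;X,X')=O(\epsilon^2)$. Given $V$, the law of $(Y,Y')$ is $p_Y^2+O(\epsilon)$. Since $\sum_yp(y)\zeta'(s|y)=0$, the law of $(\hat S,\hat S')$ given $V$ is $p_S^2+O(\epsilon)$. Thus $I(V;\hat S,\hat S')=O(\epsilon^2)$, and Lemma 2 gives rate $O(\epsilon^2)$.

**Part (c).** Take a law admissible in (4), with objective value $R$. A positive channel is a degraded erasure channel, so $I(V;Y)\le\eta I(V;X)$ for a fixed $\eta<1$. Therefore
$$\max\{I(V;X),\,I(V;\hat S)\}\le R/(1-\eta). \tag{14}$$
Put $\delta_v=\|p_{X|v}-p_X\|_1+\|p_{\hat S|v}-p_S\|_1$. Pinsker's inequality gives $\mathbb E\,\delta_V^2\le CR$.

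Let $\pi_v$ be the law of $(Y,\hat S)$ given $V=v$. By uniqueness, no nonzero signed measure on $\Gamma$ has zero marginals. A signed measure is thus determined linearly by its marginals and its restriction to $\Gamma^c$, so
$$\|\pi_v-\pi^*\|_1\le C\big(\delta_v+\pi_v(\Gamma^c)\big).$$

Let $\xi_v(y,s)=\mathbb E[\xi(X,y,s)|V=v,Y=y]$. Bayes' rule gives $|\xi_v|\le C\delta_v$ and $|p(v|y)-p(v)|\le Cp(v)\delta_v$. Since $\sum_vp(v|y)\xi_v(y,s)=0$, we get $|\mathbb E\,\xi_V(y,s)|\le C\,\mathbb E\,\delta_V^2$. Writing $\pi_V=\pi^*+(\pi_V-\pi^*)$ in the $\xi_V$ term yields
$$D-D^*\ge\mathbb E\sum_{y,s}\pi_V\,(e+\xi_V)\ge\mathbb E\big[(e_0-C\delta_V)\pi_V(\Gamma^c)\big]-C\,\mathbb E\,\delta_V^2\ge-C'R.$$

**Almost every source.** Under Hamming distortion, the following hold outside a null set of laws $p$:

1. $p_Y(\mathcal A)\ne p_S(\mathcal B)$ for all proper nonempty subsets $\mathcal A,\mathcal B$.
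2. The laws $p_{X|Y=y}$ are distinct.
3. $p(s|x,y)-p(s'|x,y)$ depends on $x$ for all $y$ and $s\ne s'$.
4. The alternating sum of $\bar c$ around every simple cycle of the complete bipartite graph is nonzero.

By 1, the bipartite graph $\Gamma$ is connected, so each side has a vertex of degree at least two. By 2 and 3, these vertices give a merge and a tie. By 4, $\Gamma$ has no cycle, so the optimal coupling is unique. ∎

## Appendix C: Proof of Theorem 3

For random vectors, write $\langle F,G\rangle=n^{-1}\sum_i\mathbb E[F_iG_i]$ and $\|F\|^2=\langle F,F\rangle$. The subscript $\setminus i$ omits coordinate $i$. Let
$$\phi(u)=\ln2-H_b\Big(\frac{1+u}2\Big)=\sum_{m\ge1}\frac{u^{2m}}{2m(2m-1)}.$$
For $|u|\le1$ and $\theta\in[0,1]$, the series gives
$$\tfrac12u^2\le\phi(u)\le\tfrac12u^2(1+u^2),\qquad \phi(u)-\phi(\theta u)\ge\tfrac12(1-\theta^2)u^2.$$

**Lemma 3.** Let $(Z_i,Y_i)$ be i.i.d. pairs of uniform signs with correlation $\theta\in(0,1)$, and let $Q-Z^n-Y^n$ be Markov. Put $u_i=\mathbb E[Z_i|Q,Y_{\setminus i}]$. Then
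$$\tfrac12(1-\theta^2)\|u\|^2\le n^{-1}I(Q;Z^n),\qquad I(Q;Y^n)\le\theta^2I(Q;Z^n).$$

*Proof:* The first inequality follows from
$$I(Q;Z^n)\ge I(Q;Z^n|Y^n)\ge\sum_iI(Q,Y_{\setminus i};Z_i|Y_i)=\sum_i\mathbb E[\phi(u_i)-\phi(\theta u_i)].$$
The second is the tensorized strong data processing inequality for this pair [16]. ∎

The next lemma is the main converse.

**Lemma 4.** Let $b$ be a function with $\mathbb E\,b(S)=0$. For a code of rate $R$, write
$$\mathbb E[b(\hat S_i)\mid W,Y^n]=A_i+B_iY_i,$$
where $A_i$ and $B_i$ are functions of $(W,Y_{\setminus i})$. Put $\gamma=\langle X,A\rangle$. Then
$$\frac{1-\rho^2}{2}\,\gamma^2\le R\,\|A\|^2. \tag{15}$$
If the code is exact and has no CR, then for every $\delta>0$,
$$(1-\delta)\,\frac{1-\rho^4}{4\rho^2}\,\gamma^2\le R\,\big(\|A\|^2+C_\delta R\big), \tag{16}$$
where $C_\delta$ depends only on $\delta$, $\rho$ and $\max|b|$.

*Proof:* With $u_i=\mathbb E[X_i|W,Y_{\setminus i}]$ we have $\gamma=\langle u,A\rangle$. So (15) follows from Cauchy–Schwarz and Lemma 3.

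For (16), scale so that $|b|\le1$, whence $|A_i|+|B_i|\le1$. For $r\in(\rho,1)$, split the channel from $X$ to $Y$ into binary symmetric channels $X\to Z\to Y$ with correlations $r$ and $\theta=\rho/r$. Put
$$g_i=\mathbb E[X_i|M,Z_{\setminus i}],\qquad v_i=\mathbb E[A_i|M,Z^n].$$
Since $A_i$ does not involve $Y_i$, $v_i$ is a function of $(M,Z_{\setminus i})$. Since $X^n$ and $Y^n$ are independent given $(M,Z^n)$,
$$\gamma=\langle X,v\rangle=\langle g,v\rangle. \tag{17}$$
We bound $\|g\|$ by the rate, and then show that $\|v\|$ is at most about $\theta\|A\|$.

*Step 1: the rate controls $g$.* Let $q$ be the law of $Z^n$ given $M=m$. It is positive, and its Fourier expansion gives
$$r\,\partial_rq(z)=\tfrac12\sum_i\big[q(z)-q(z^{\oplus i})\big],$$
where $z^{\oplus i}$ is $z$ with coordinate $i$ flipped. Differentiate $\sum_zq\ln q$, pair $z$ with $z^{\oplus i}$, and use $\mathbb E[Z_i|M,Z_{\setminus i}]=rg_i$. This gives
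$$r\frac{d}{dr}I(M;Z^n)=\sum_i\mathbb E\big[rg_i\operatorname{artanh}(rg_i)\big]\ge nr^2\|g\|^2.$$
As $0\le I(M;Z^n)\le nR$, we obtain
$$\int_\rho^1r\,\|g\|^2\,dr\le R. \tag{18}$$

*Step 2: little information about $Z^n$ cannot predict $A$.* Let $T$ be generated from $(M,Z^n)$ with fresh randomness. Put $Q=(M,T)$ and $J=I(Q;Z^n)/n$. Then
$$\mathbb E[A_i|Q]=\mathbb E[b(\hat S_i)|Q]-\mathbb E[B_iY_i|Q].$$
The output is i.i.d., so
$$\sum_iI(Q;\hat S_i)\le I(Q;\hat S^n)\le H(M)+I(T;Z^n|M)\le n(R+J).$$
This is where we need exactness and the absence of CR. By Pinsker's inequality, the vector with entries $\mathbb E[b(\hat S_i)|Q]$ has squared norm at most $2(R+J)$.

For the other term, condition first on $(Q,Y_{\setminus i})$ and apply Lemma 3. Its squared norm is at most $2\theta^2J/(1-\theta^2)$. Hence
$$\|\mathbb E[A|Q]\|^2\le L\,(R+J),\qquad L=4/(1-\theta^2). \tag{19}$$

*Step 3: contraction.* Fix $\epsilon\in(0,1)$. Given $(M,Z^n)$, let $T=(T_1,\dots,T_n)$ consist of independent signs with means $\epsilon v_i$. Put $w_i=\mathbb E[v_i|M,Y^n]$, and define
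$$h_Z=\ln2-\tfrac1nH(T|M,Z^n),\quad h_Y=\ln2-\tfrac1nH(T|M,Y^n),\quad h_0=\ln2-\tfrac1nH(T|M).$$
These quantities satisfy the following bounds.

- Conditional independence gives $h_Z\le\frac12\epsilon^2(1+\epsilon^2)\|v\|^2$.
- The chain rule gives $J\le R+h_Z-h_0\le R+h_Z$.
- Subadditivity of entropy gives $h_Y\ge\frac12\epsilon^2\|w\|^2$.
- We have $\mathbb E[T_i|M,T^{i-1}]=\epsilon\,\mathbb E[A_i|M,T^{i-1}]$. The chain rule, $\phi(u)\le u^2$, Jensen's inequality and (19) then give $h_0\le\epsilon^2L(R+J)$.
- Lemma 3 gives $h_Y-h_0=I(T;Y^n|M)/n\le\theta^2J$.

Together they yield $\frac12\epsilon^2\|w\|^2\le(\theta^2+\epsilon^2L)(2R+h_Z)$. If $\|v\|^2>4R/\epsilon^4$, it follows that
$$\|w\|^2\le(\theta^2+\epsilon^2L)(1+2\epsilon^2)\|v\|^2.$$
Also $\|v\|^2=\langle v,A\rangle=\langle w,A\rangle\le\|w\|\,\|A\|$. So in every case
$$\|v\|^2\le(\theta^2+\epsilon^2L)(1+2\epsilon^2)\|A\|^2+4R/\epsilon^4. \tag{20}$$

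*Step 4: integration.* Fix a small $\delta'>0$. For $r\ge\rho+\delta'$, $L$ is bounded and $\theta\ge\rho$. A single choice of $\epsilon$ in (20) therefore gives
$$\|v\|^2\le(1+\delta')\frac{\rho^2}{r^2}\big(\|A\|^2+CR\big)$$
on this whole range. By (17),
$$\frac{r^3\gamma^2}{\rho^2}\le(1+\delta')\big(\|A\|^2+CR\big)\,r\|g\|^2.$$
Integrate over $[\rho+\delta',1)$ and apply (18). Taking $\delta'$ small enough proves (16). ∎

We now prove the theorem. Here $\xi(x,y,s)=-(x-\rho y)k(y,s)$. By assumption, $k$ is orthogonal to every signed measure on $\Gamma$ with zero marginals. Hence $k(y,s)=a(y)+b(s)$ on $\Gamma$, and we may take $\mathbb E\,b(S)=0$. Thus $\Lambda$ is the largest second moment of the centered variable
$$\bar b=\tfrac12\big[b(S_1)+b(S_{-1})\big].$$
Taking $S_1$ and $S_{-1}$ independent with laws $\pi^*(\cdot|\pm1)$, the tie shows that $\Lambda>0$.

**Converse.** Consider exact codes with distortion $D^*-\Delta$, where $\Delta\downarrow0$. We may assume $R=O(\Delta^2)$. Conditioning on $(X_i,W,Y_{\setminus i})$ gives
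$$\mathbb E[(X_i-\rho Y_i)(A_i+B_iY_i)]=(1-\rho^2)\,\mathbb E[X_iA_i].$$
Also $\mathbb E[(X_i-\rho Y_i)a(Y_i)]=0$. Apply (11) and (13) with $\chi=-(x-\rho y)(k-a-b)$ to get
$$\Delta\le(1-\rho^2)\gamma+CR. \tag{21}$$

It remains to bound $\|A\|$. Pick a uniform position $\iota$. Let $S_y$ be the output at $\iota$ when the decoder is rerun with $Y_\iota$ replaced by $y$. Jensen's inequality gives $\|A\|^2\le\mathbb E\,\bar b^2$. Moreover,
$$\Pr(Y_\iota=y,\ \hat S_\iota=s)=\tfrac12\,\mathbb E\big[(1+\rho y\,u_\iota)\mathbf 1_{S_y=s}\big],$$
where $u_i=\mathbb E[X_i|W,Y_{\setminus i}]$ and $\|u\|\to0$ by Lemma 3.

The left side is a coupling of $p_Y$ and $p_S$ whose $e$-cost tends to zero, by (11) and (12). Every limit law of $(S_1,S_{-1})$ is therefore admissible in the definition of $\Lambda$, and $\limsup\|A\|^2\le\Lambda$. Combining this with (21) and Lemma 4,
$$\liminf\frac R{\Delta^2}\ge\frac1{2(1-\rho^2)\Lambda}\ \text{ with CR},\qquad 
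\liminf\frac R{\Delta^2}\ge\frac{1+\rho^2}{4\rho^2(1-\rho^2)\Lambda}\ \text{ without CR}.$$

**Achievability with CR.** Let $V=(S_1,S_{-1})$ attain $\Lambda$, with associated coupling $\pi$. Couple it to $X$ by $\mathbb E[X|V]=\epsilon\bar b$. The law $\pi_\epsilon$ of $(Y,S_Y)$ satisfies $\pi_\epsilon\le(1+C\epsilon)\pi$.

With probability $1/(1+C\epsilon)$, output $S_Y$. Otherwise draw the output from $Y$ alone, using the kernel proportional to $\pi-\pi_\epsilon/(1+C\epsilon)$. Then $(Y,\hat S)\sim\pi$, and the gain is $(1-\rho^2)\epsilon\Lambda/(1+C\epsilon)$. By Lemma 2, the rate
$$\mathbb E[\phi(\epsilon\bar b)-\phi(\rho\epsilon\bar b)]\sim\tfrac12(1-\rho^2)\epsilon^2\Lambda$$
suffices. This matches the converse with CR and proves (5). ∎

## Appendix D: Proof of Theorem 4

Put $K_\infty=(1-\rho^2)/(2\sigma^2)$ and $K_0=(1-\rho^4)/(4\rho^2\sigma^2)$.

**Achievability.** With CR, take a sign $V$ with $\mathbb E[V|X]=\epsilon X$, and set $\hat S=V$. Lemma 2 gives correlation $\sigma\epsilon$ at rate $\phi(\epsilon)-\phi(\rho\epsilon)$.

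Without CR, take a sign $V$ with $\mathbb E[V|X,X']=\epsilon XX'$, and set $(\hat S,\hat S')=(VY',VY)$. The means of $\hat S$, $\hat S'$ and $\hat S\hat S'$ vanish, so the output pair is uniform. Each letter has correlation
$$\mathbb E[SVY']=\epsilon\,\mathbb E[SX]\,\mathbb E[X'Y']=\sigma\rho\epsilon.$$
We have $I(V;X,X')=\phi(\epsilon)$. The decoder is a bijection for each value of $V$, so
$$I(V;\hat S,\hat S')=I(V;Y,Y')=\phi(\rho^2\epsilon).$$
Lemma 2 gives the rate $\frac12[\phi(\epsilon)-\phi(\rho^2\epsilon)]$ per letter.

In both cases, a small correlation $t'$ costs rate $K_jt'^2(1+O(t'^2))$. Let $\lambda$ attain the minimum in (7). Use the code with $t'=\max\{t,2\tau\}\le2t$ on a fraction $\lambda$ of the positions, and $\hat S=Y$ on the rest. The overall correlation is $t$, and the rate is $K_j\Psi\,(1+O(t^2))$.

**Converse.** Take a code with correlation at least $t>\tau$, and apply Lemma 4 with $b(s)=s$. Given $X_i$, the pair $(S_i,Y_i)$ is independent of $(W,Y_{\setminus i})$. Also $\mathbb E[S|X]=\sigma X$ and $\mathbb E[SY|X]=\tau$. Hence
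$$\mathbb E[S_i\hat S_i]=\sigma\,\mathbb E[X_iA_i]+\tau\,\mathbb E[B_i].$$
Since $B_i\le1-|A_i|\le1-A_i^2$,
$$\sigma\gamma\ge t-\tau+\tau\|A\|^2. \tag{22}$$
With (15), this gives $R\ge K_\infty\Psi$ for every code, whatever its perception.

Now let the code be exact and have no CR. We may assume $R\le2K_0\Psi\le8K_0t(t-\tau)$. Put $\lambda=\|A\|^2+C_\delta R$. For fixed $\delta$, we have $\lambda\le1+O(t^2)$ and $\tau C_\delta R=O(t^2)(t-\tau)$, uniformly in $\tau$. So (22) gives
$$\sigma\gamma\ge(1-O(t^2))(t-\tau+\tau\lambda).$$
Because $(t-\tau+\tau\lambda)^2/\lambda\ge\Psi/\max\{1,\lambda\}$, inequality (16) yields
$$R\ge(1-\delta)(1-O(t^2))K_0\Psi.$$
The bounds pass to achievable triples by continuity in $t$. Letting $t\downarrow0$ and then $\delta\downarrow0$ proves (8).

**Proof of (9).** At $P=1$, CR can be fixed at a good value, so $D_0(R,1)=D_\infty(R,1)$. For $\tau=0$, inverting (8) gives
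$$1-2D_0(R,0)\sim\sqrt{R/K_0},\qquad 1-2D_0(R,1)\sim\sqrt{R/K_\infty}.$$
Substitute these into (2) and invert again.

**Proof of (10).** Take a law admissible in (4), with objective value $R$. Write $\mathbb E[\hat S|V,Y]=A+BY$, $u=\mathbb E[X|V]$ and $m=\mathbb E[\hat S|V]=A+\rho Bu$. By (14) with $\eta=\rho^2$, both $\mathbb E\,u^2$ and $\mathbb E\,m^2$ are at most $2R/(1-\rho^2)$. As in (22),
$$\frac{t-\tau}\sigma\le\mathbb E[uA]=\mathbb E[um]-\rho\,\mathbb E[Bu^2]\le\frac{2R(1+\rho)}{1-\rho^2}=\frac{2R}{1-\rho}.\qquad∎$$
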